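\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cint}{\frac{1}{2\pi i}\oint_\Gamma}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}

\title[Drift estimation under unknown noise]{Root-$n$ drift estimation for discretely observed diffusions with totally unknown noise, in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider estimation of a drift parameter of an ergodic diffusion in $\rr^d$ that is observed at a fixed time step and whose dispersion matrix is totally unknown. We construct a smooth and match estimator and show that, after one Newton-Raphson type step, it is $\sqrt n$-consistent and asymptotically normal in every dimension. The diffusion matrix need only be measurable, bounded and uniformly elliptic, and it is never estimated. The same theorem covers martingale noise with jumps. For reversible processes the result holds at every time step. For non-reversible ones it holds under an identifiability condition and a condition that excludes aliasing. The estimator avoids the curse of dimensionality by using three consecutive observations instead of two. We show that this is essential: in a class of jump diffusions in dimension $d\geq 11$ the rate $\sqrt n$ is attainable from one path or from independent triples, but not from independent pairs.
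\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

In many applications of stochastic differential equations the drift comes from a mechanism, such as a force field or a system of reaction rates, and is known up to a few constants. The noise stands for everything that the model leaves out, and there is seldom a good reason to give it a particular form. This leads to the following problem. Let $X$ be a stationary ergodic solution of
\begin{equation}
\label{sde}
dX_t=\mu(X_t;\theta_0)dt+\sigma(X_t)dW_t,\qquad X_t\in\rr^d,
\end{equation}
with invariant law $\pi$. The drift is known up to the parameter $\theta_0$, and nothing is known about the matrix function $\sigma$. We observe $Z_j=X_{j\Delta}$, $j=0,\ldots,n$, for a fixed $\Delta>0$. Can $\theta_0$ be estimated at the rate $\sqrt n$?

If $\Delta$ tended to zero, one could regress increments on the drift and ignore $\sigma$. The same works at a fixed step for affine drifts, cf.\ \cite{ait96}. For a nonlinear drift, however, even the conditional mean of $Z_1$ given $Z_0$ depends on the whole function $\sigma$. Likelihood approximations \citep{ait08} require $\sigma$ to be specified, and so do estimating functions built from the generator \citep{hs,ks}.

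\cite{gs} proposed a smooth and match method for $d=1$. They insert a kernel estimator of the invariant density into the equation $\mu\pi=\frac12(\sigma^2\pi)'$ and minimise the residual. Their theorems take $\sigma$ to be known. In their Remark 18 they raise the case of a totally unknown $\sigma$, and they expect that plugging in a nonparametric estimator of it will preserve the rate $\sqrt n$. For smooth scalar diffusions \cite{kristensen} obtained this rate by solving the same equation for $\sigma^2$ and maximising a pseudo-likelihood.

Two obstacles appear when $d\geq2$. First, the stationary Fokker-Planck equation is a single equation for $d(d+1)/2$ unknown functions, so $\sigma$ can no longer be eliminated. Second, a plug-in argument needs good estimators of the nuisance functions. Recovering a diffusion coefficient from such data is an ill-posed problem \citep{ghr}, and the multivariate results of \cite{nickl} and \cite{abjn} concern a scalar diffusivity whose smoothness grows with $d$. Even for second-order corrected estimators, the rate $\sqrt n$ typically requires smoothness of order $d/4$ \citep{bm,robins}. Apart from affine drifts and parameters determined by the relation $\int\mu\,d\pi=0$, we know of no $\sqrt n$-consistency result for the multivariate problem.

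We show that no smoothness is needed, whatever the dimension. Theorem \ref{thm_an} gives an asymptotically normal estimator, with consistent standard errors, when $\sigma\sigma^\top$ is merely measurable, bounded and uniformly elliptic. It also applies when $\sigma dW$ is replaced by a Markovian martingale noise with jumps. The estimator is not the plug-in estimator suggested by Gugushvili and Spreij. It retains their two steps, but it matches a different equation.

The construction rests on two observations. Let $P$ be the transition operator over one step. If $\psi$ is a left eigenfunction of the generator with eigenvalue $\lambda$, then
\begin{equation}
\label{match0}
\int\psi(x)\mu(x;\theta_0)\pi(dx)=\lambda\int\psi(x)\,x\,\pi(dx),
\end{equation}
because the generator maps the coordinate functions to the drift. The noise does not occur in \eqref{match0}, while $\psi$ and $e^{\lambda\Delta}$ are determined by $P$. The second observation deals with the fact that $\psi$ is rough and can only be estimated very slowly. Functions in the range of $P$ have little smoothness in $x$, but they are infinitely smooth when smoothness is measured by the semigroup itself. We deduce that, up to an error $n^{-1}$, they are determined by their averages over $n^{o(1)}$ cubes (Lemma \ref{sampling}). A crude step function can therefore stand in for $\psi$ almost perfectly, provided that it is evaluated one period earlier. This is why the estimator uses triples $(Z_j,Z_{j+1},Z_{j+2})$. Theorem \ref{thm_pairs} shows that pairs do not suffice in general, although the law of a pair determines the law of the whole sample.

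Several ingredients have precedents. Matching estimated eigenpairs to a generator goes back to \cite{ghr} and \cite{cve}, who estimate both coefficients. \cite{christensen} proves asymptotic normality of sieve estimators of spectral quantities under conditions that make the approximation bias negligible. \cite{nuske} use correlations at two lags to remove the discretisation bias of eigenvalues when $P$ has finite rank. Bounding a bias by the product of a weak and a strong norm is familiar from instrumental variable estimation, see \cite{bennett}. Lemma \ref{sampling} is in the spirit of the sampling theorems of \cite{pesenson}, and it passes from $P$ to its adjoint by an elementary form of an idea of \cite{kato}.

Sections \ref{assumptions} and \ref{remarks} contain the assumptions and their verification. The estimator is introduced in Section \ref{consistency}, and its one-step version in Section \ref{normality}. Section \ref{pairs} gives the lower bound. Proofs are in Section \ref{proofs}, and the lemmas on which they rely are in Appendix \ref{appendix}.

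A dot denotes differentiation in $\theta$, and $\id(x)=x$. We write $\|\cdot\|_q$ for the norm of $L^q=L^q(\pi)$ and put $\LL=\bigcap_{q<\infty}L^q$. The pairing $\langle f,f'\rangle=\int ff'd\pi$ is bilinear and a star denotes the corresponding adjoint, so that $P^*f(Z_1)=\ee[f(Z_0)|Z_1]$. Operators act on vector functions componentwise. The product of two vector functions means the vector of all products of their components. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Assumptions}
\label{assumptions}

Throughout, $X$ is a stationary ergodic Markov process on a closed subset of $\rr^d$, with invariant law $\pi$ and transition semigroup $(P_t)$. We put $P=P_\Delta$.

\begin{assump}
\label{a_drift}
The set $\Theta\subset\rr^p$ is compact and convex, and $\theta_0$ is an interior point. The drift is Borel in $x$ and twice continuously differentiable in $\theta$, with $|\mu|+|\dot\mu|+|\ddot\mu|\leq C(1+|x|)^C$. The process $X_t-X_0-\int_0^t\mu(X_s;\theta_0)ds$ is a martingale.
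\end{assump}

\begin{assump}
\label{a_holder}
There is $\alpha\in(0,1]$ such that for all bounded Borel $f$, all $R\geq1$, all states with $|x|,|x'|\leq R$ and all $0<t\leq t'\leq2\Delta$,
\[
|P_tf(x)-P_{t'}f(x')|\leq C(R/t)^C(|x-x'|+|t-t'|)^\alpha\sup|f|.
\]
\end{assump}

\begin{assump}
\label{a_tail}
With $V(x)=e^{|x|}$, there is $\varkappa\in(0,1)$ such that $PV^q\leq C_qV^{\varkappa q}$ for every $q\geq1$.
\end{assump}

Call $\lambda\in\mathbb C$ an eigenvalue of the generator if some nonzero $u\in\LL$ satisfies $P_tu=e^{\lambda t}u$ for all $t$. By Lemma \ref{spectral}, every half-plane $\re\lambda\geq-b$ contains finitely many of them, and away from zero the resolvent $R_z=(z-P)^{-1}$ exists on $\LL$ except at the points $e^{\lambda\Delta}$. The statistician chooses numbers $b>0$ and $\vartheta\in(0,\pi)$, and a vector $g$ of bounded real Lipschitz functions. These choices play the role of the weight function in \cite{gs}.

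\begin{assump}
\label{a_alias}
No eigenvalue has real part $-b$, and every eigenvalue with $\re\lambda>-b$ satisfies $\Delta|\im\lambda|<\vartheta$.
\end{assump}

Let $\Gamma$ be the positively oriented boundary of $\{e^{-b\Delta}<|z|<2,\ |\arg z|<\vartheta\}$. Then $Q=\cint R_zdz$ is the spectral projection associated with the eigenvalues with $\re\lambda>-b$. Put
\[
\Psi(\theta)=\langle g,Q(\mu(\cdot;\theta)-\mu(\cdot;\theta_0))\rangle,\qquad D=\dot\Psi(\theta_0).
\]

\begin{assump}
\label{a_ident}
The function $\Psi$ vanishes only at $\theta_0$, and $D$ has rank $p$.
\end{assump}

\section{Remarks on assumptions}
\label{remarks}

Assumptions \ref{a_holder} and \ref{a_tail} impose no regularity on $\sigma$.

\begin{prop}
\label{p_diff}
Let $\sigma$ be Borel with $\nu I\leq\sigma\sigma^\top\leq\nu^{-1}I$ for some $\nu>0$. Let $\mu(\cdot;\theta_0)$ be Borel, of polynomial growth, and such that $x\cdot\mu(x;\theta_0)\leq C-c|x|^2$. Then the semigroup of any strong Markov family of weak solutions of \eqref{sde} satisfies Assumptions \ref{a_holder} and \ref{a_tail} for every $\Delta>0$.
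\end{prop}

Uniqueness in law is not required. Next we turn to identifiability. Let $\mathcal F$ consist of the functions $\mu(\cdot;\theta)-\mu(\cdot;\theta_0)$ with $\theta\neq\theta_0$ and the functions $\dot\mu(\cdot;\theta_0)a$ with $a\in\rr^p\setminus\{0\}$. Let $g^1,g^2,\ldots$ be bounded Lipschitz functions whose span is dense in $L^2$, for instance sines and cosines with rational frequencies.

\begin{prop}
\label{p_ident}
Let Assumptions \ref{a_drift}--\ref{a_tail} hold and suppose that
\begin{equation}
\label{nodecay}
\limsup_{t\to\infty}t^{-1}\log\|P_tf\|_2>-\infty\quad\text{for every }f\in\mathcal F.
\end{equation}
Then there is $b_0$, not depending on $\Delta$, with the following property. If $b\geq b_0$ satisfies Assumption \ref{a_alias}, then Assumption \ref{a_ident} holds with $g=(g^1,\ldots,g^k)$ for all large $k$.

If $X$ is reversible, then \eqref{nodecay} holds as soon as no element of $\mathcal F$ vanishes $\pi$-almost everywhere, and Assumption \ref{a_alias} holds for every $\Delta$ and every $b$ outside a discrete set.
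\end{prop}

\begin{rem}
For reversible diffusions, which include all the scalar ones in Proposition \ref{p_diff}, it is thus enough that the drift identifies $\theta$ and has linearly independent derivatives in $\theta$. \qed
\end{rem}

\begin{rem}
Without reversibility, a condition like Assumption \ref{a_alias} is unavoidable. In the plane, with $\sigma=I$ and $\mu(x;\theta)=-x+\theta(-x_2,x_1)$, the values $\theta$ and $\theta+2\pi/\Delta$ give the same law of the data, cf.\ \cite{phillips}. For a given diffusion and a given $b$ outside a discrete set, the assumption holds for every fixed $\Delta$ below a positive threshold.

Condition \eqref{nodecay} only excludes decay faster than every exponential. It holds for every nonzero $f$ if the root vectors of the adjoint generator are complete in $L^2$. By Keldysh's theorem \citep[Chapter V]{gk}, this is so when the adjoint generator is a relatively compact perturbation of a self-adjoint operator whose resolvent lies in a Schatten class. We do not know whether \eqref{nodecay} can fail for a nonzero $f$ under the conditions of Proposition \ref{p_diff}. \qed
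\end{rem}

\section{Consistency}
\label{consistency}

With the principal branch of the logarithm, put
\[
\phi_z(x;\theta)=\mu(x;\theta)-\Delta^{-1}x\log z,\qquad \psi_z=R_z^*g,\qquad v_z=R_z\phi_z(\cdot;\theta_0).
\]
The following form of \eqref{match0} allows for complex and multiple eigenvalues.

\begin{lemma}
\label{matching}
Under Assumptions \ref{a_drift}--\ref{a_alias},
\[
\Psi(\theta)=\cint\langle g,PR_z\phi_z(\cdot;\theta)\rangle\frac{dz}z\qquad\text{and}\qquad\oint_\Gamma v_z\frac{dz}z=0.
\]
\end{lemma}

Since $\langle g,PR_zf\rangle=\ee[\psi_z(Z_0)f(Z_1)]$, we need an estimator of $\psi_z$. Put
\[
\ell=\log n,\qquad m=\lfloor n/\ell\rfloor,\qquad h_1=\exp(-\ell^{3/4}),\qquad h_2=\exp(-\ell^{7/8}).
\]
For a function $U$ of $(Z_0,Z_1,Z_2)$, let $\ee_mU$ be the average of $U(Z_j,Z_{j+1},Z_{j+2})$ over $0\leq j<m$. Write $\|f\|_{q,m}=(\ee_m|f(Z_0)|^q)^{1/q}$.

A \emph{cell} of width $h$ is a cube $h(a+[0,1)^d)$, $a\in\mathbb Z^d$, that meets the ball $\{|x|\leq\ell\}$. It is \emph{retained} if it contains at least a fraction $n^{-2/3}$ of $Z_0,\ldots,Z_{m-1}$. Let $\VV_h$ be the complex span of the indicators of the retained cells, and define
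\begin{align*}
\mathcal B_h&=\{f\in\VV_h:\|f\|_{10,m}\leq\ell\},\\
[U]_{i,h}&=\max\{|\ee_m[e(Z_i)U]|:e\in\VV_h,\ \|e\|_{8,m}\leq1\}.
\end{align*}
Thus $[U]_{i,h}$ measures the size of the regressogram of $U$ on $Z_i$.

\emph{Smoothing step.} For $z\in\Gamma$ and each component of $g$, put $U_zf=zf(Z_1)-f(Z_0)-g(Z_1)$ and
\begin{equation}
\label{psihat}
\hat\psi_z=\operatorname*{argmin}_{f\in\mathcal B_{h_1}}\left\{[U_zf]_{1,h_1}+\sqrt n\,h_1^{3d}\,[U_zf]_{2,h_1}\right\}.
\end{equation}
The function $U_z\psi_z$ has conditional mean zero given $Z_1$, and hence also given $Z_2$. The first term in \eqref{psihat} makes $\hat\psi_z$ consistent. The second one is redundant at the population level, but it is the one that removes the bias. In \eqref{psihat} and in \eqref{what} below we take the minimiser with the smallest $\|\cdot\|_{2,m}$-norm. It is unique, and it is measurable in $z$ and the data.

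\emph{Matching step.} For a fixed positive definite matrix $\Omega$, let $\hat\theta_n$ be a measurable minimiser over $\Theta$ of $\Psi_n(\theta)^\top\Omega\Psi_n(\theta)$, where
\[
\Psi_n(\theta)=\re\cint\ee_m[\hat\psi_z(Z_0)\phi_z(Z_1;\theta)]\frac{dz}z .
\]

\begin{thm}
\label{thm_rate}
Under Assumptions \ref{a_drift}--\ref{a_ident}, with probability tending to one,
\[
|\hat\theta_n-\theta_0|\leq n^{-1/2}\exp\big(4d(\log n)^{3/4}\big).
\]
\end{thm}

\begin{rem}
For each $z$, \eqref{psihat} is a convex problem in $n^{o(1)}$ variables. If the drift is linear in $\theta$, the matching step is a weighted least squares problem. No transition density is computed and no path is simulated. The bandwidths do not depend on $\alpha$ or on the ellipticity constant. \qed
\end{rem}

\section{Asymptotic normality}
\label{normality}

We now correct $\hat\theta_n$ by one Newton-Raphson type step, for which we use the rest of the sample. On the finer grid, and componentwise, estimate $Pv_z$ and $v_z$ by
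\begin{equation}
\label{what}
\hat w_z=\operatorname*{argmin}_{f\in\mathcal B_{h_2}}\big[zf(Z_0)-f(Z_1)-\phi_z(Z_1;\hat\theta_n)\big]_{0,h_2},\qquad
\hat v_z=\frac{\phi_z(\cdot;\hat\theta_n)+\hat w_z}z .
\end{equation}
Define
\begin{align*}
\hat\chi&=\re\cint\Big(\hat\psi_z(Z_0)\{\hat v_z(Z_2)-\hat w_z(Z_1)\}+g(Z_0)\hat v_z(Z_1)\Big)\frac{dz}z,\\
\chi&=\cint\psi_z(Z_0)\{v_z(Z_2)-Pv_z(Z_1)\}\frac{dz}z .
\end{align*}
The vector $\chi$ is real by conjugation symmetry. Let $\bar\ee_n$ denote the average over the triples with $2m\leq j\leq n-2$. Put $H=(D^\top\Omega D)^{-1}D^\top\Omega$, and let $\hat H$ be the same expression with $\dot\Psi_n(\hat\theta_n)$ in place of $D$ (and zero if the inverse does not exist). The one-step estimator is
\[
\bar\theta_n=\hat\theta_n-\hat H\,\bar\ee_n\hat\chi .
\]

\begin{thm}
\label{thm_an}
Under Assumptions \ref{a_drift}--\ref{a_ident}, in any dimension $d$,
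\[
\sqrt n(\bar\theta_n-\theta_0)=-\frac H{\sqrt n}\sum_{j=0}^{n-2}\chi(Z_j,Z_{j+1},Z_{j+2})+o_\pp(1)\stackrel{\mathcal D}\longrightarrow\mathcal N(0,H\Sigma H^\top),
\]
where $\Sigma=\ee[\chi\chi^\top]$ is finite. Moreover, $\hat H\,\bar\ee_n[\hat\chi\hat\chi^\top]\hat H^\top$ converges in probability to $H\Sigma H^\top$.
\end{thm}

Together with Propositions \ref{p_diff} and \ref{p_ident}, this answers the question of Section \ref{intro}.

\begin{rem}
We do not claim that $\bar\theta_n$ is efficient. The grids were chosen so that a single choice works for all $\alpha$, and the remainder terms may tend to zero slowly. Tuning for moderate sample sizes is not studied here. \qed
\end{rem}

\section{Pairs are not enough}
\label{pairs}

Let $\Delta=1$, let $\pi$ be the uniform law on the unit sphere of $\rr^d$, and let $\Delta_S$ be the spherical Laplacian. Let $e_1$ and $e_2$ be the positive multiples of $x_1$ and $x_1x_2$ with unit norm in $L^2$. Denote by $\mathcal M$ the class of stationary processes with generator
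\[
Lf(x)=\Delta_Sf(x)+\int(f(y)-f(x))(1+K(x,y))\pi(dy),
\]
where $K$ is symmetric and Borel, $|K|\leq1/4$, $\int K(x,y)\pi(dy)=0$, and
\[
L\,\id(x)=\mu(x;\theta):=-d\,x+d^{-1/2}\big(\theta_1e_1(x)+\theta_2e_2(x)\big)(1,0,\ldots,0)^\top
\]
for some $\theta\in\rr^2$. Necessarily $|\theta_i|\leq1/4$, and we take $\Theta=[-1,1]^2$.

\begin{thm}
\label{thm_pairs}
Let $d\geq11$.
\begin{enumerate}
\item[(i)] Suppose that the data are $n$ independent copies of $(X_0,X_1)$. There is $c>0$ such that for all large $n$ and every estimator $T_n$,
\[
\sup_{\mathcal M}\pp\left(|T_n-\theta|\geq c\,n^{-8/(d+6)}(\log n)^{-2}\right)\geq c .
\]
\item[(ii)] Suppose that the data are $X_0,\ldots,X_n$, or $n$ independent copies of $(X_0,X_1,X_2)$. With $b=2d+2$ and $g=(e_1,e_2)$, we have $\sqrt n(\bar\theta_n-\theta)=O_\pp(1)$ uniformly over $\mathcal M$.
\end{enumerate}
\end{thm}

The exponent $8/(d+6)$ is smaller than $1/2$ and tends to zero as $d$ grows. The proof of (i) uses the jumps, and we leave open whether an analogous bound holds for processes with continuous paths.

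\section{Proofs}
\label{proofs}

We write $a_n\preceq b_n$ if $\pp(a_n\leq\ell^Cb_n)\to1$ for some $C$. Bounds on quantities that depend on $z$ refer to their suprema over $\Gamma$. The letter $\gamma\in(0,1]$ denotes a constant that may decrease from line to line. We put
\[
\delta_n=n^{-1/2}h_1^{-3d},\qquad\rho_z=(z-P^*)\hat\psi_z-g .
\]
For every $e\in\LL$ we then have the identity
\begin{equation}
\label{resid}
\langle\hat\psi_z,P(z-P)e\rangle=\langle g,Pe\rangle+\langle P^*\rho_z,e\rangle .
\end{equation}
The central estimate is $\|P^*\rho_z\|_{8/7}\preceq\delta_n$, which is proved in Lemma \ref{l_psi}.

\begin{proof}[Proof of Proposition \ref{p_diff}]
We use the estimate of \cite{krsaf}; see Section 4 of \cite{krylov} for its version for strong Markov diffusions with measurable coefficients. It gives $\alpha_0>0$ and $C$, depending only on $d$ and $\nu$, with the following property. If $r\leq1$, $t\geq4r^2$ and $|\mu|\leq1/r$ on the ball of radius $2r$ around $x$, then
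\[
|P_tf(x)-P_{t'}f(x')|\leq Cr^{-\alpha_0}(|x-x'|+|t-t'|^{1/2})^{\alpha_0}\sup|f|
\]
for $|x-x'|\leq r$ and $t\leq t'\leq t+r^2$. For larger increments the bound is trivial. Taking $r=c\min(\sqrt t,R^{-C})$ gives Assumption \ref{a_holder}.

Next, let $c$ be the constant in the drift condition, and put $s(x)=(1+|x|^2)^{1/2}$ and $F(t,x)=\exp(qe^{c(t-\Delta)}s(x))$. The first two derivatives of $s$ are bounded, and $\mu\cdot\nabla s\leq C-cs$. Hence $(\partial_t+L)F\leq C_qF$ for $t\leq\Delta$, where $L$ is the differential operator of \eqref{sde}. It\^o's formula and Fatou's lemma give $PF(\Delta,\cdot)\leq e^{C_q\Delta}F(0,\cdot)$. This is Assumption \ref{a_tail} with $\varkappa=e^{-c\Delta}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p_ident}]
Let $Q_b$ be the projection from Lemma \ref{spectral}. It does not depend on $\Delta$, because two values of $\Delta$ give commuting projections with the same range. Suppose that $f\in\LL$ and $Q_bf=0$ for all $b$. Then $\|P_tf\|_1$ decays faster than every exponential, and so does $\|P_tf\|_2\leq\|P_tf\|_1^{1/3}\|f\|_4^{2/3}$. By \eqref{nodecay}, $f\notin\mathcal F$.

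The kernels of the maps $a\mapsto Q_b\dot\mu(\cdot;\theta_0)a$ therefore decrease to $\{0\}$, and they are trivial for large $b$. For such $b$, the point $\theta_0$ is an isolated zero of $\theta\mapsto Q_b(\mu(\cdot;\theta)-\mu(\cdot;\theta_0))$. The remaining zeros form compact sets that decrease to the empty set, so there are none for $b\geq b_0$, say. Fix such a $b$. The same argument with $k$ in place of $b$ gives Assumption \ref{a_ident}.

If $X$ is reversible, the eigenvalues are real. The spectral theorem also gives $\|P_tf\|_2\geq ce^{-Ct}$ for every $f\neq0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{matching}]
Write $\mu_0=\mu(\cdot;\theta_0)$. The martingale property gives $P_t\id-\id=\int_0^tP_s\mu_0ds$ in $L^2$. By Lemma \ref{spectral}, $Q$ commutes with $P_t$, and $P_t=e^{tL}$ on the finite-dimensional range of $Q$. Applying $Q$ and differentiating at $t=0$, we get $LQ\,\id=Q\mu_0$. By Assumption \ref{a_alias}, $\Delta L=\log P$ on this range. Hence
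\[
\cint R_z\phi_z(\cdot;\theta)dz=Q\mu(\cdot;\theta)-LQ\,\id=Q(\mu(\cdot;\theta)-\mu_0).
\]
The first claim follows, because $PR_z=zR_z-I$ and $\phi_z/z$ is holomorphic inside $\Gamma$. For the second, note that $\cint v_zdz/z=P^{-1}(Q\mu_0-LQ\,\id)=0$, with the inverse taken on the range of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rate}]
Fix $f\in\LL$. Lemma \ref{empirical}, identity \eqref{resid} with $e=R_zf$, and Lemma \ref{l_psi} give
\[
\big|\ee_m[\hat\psi_z(Z_0)f(Z_1)]-\langle g,PR_zf\rangle\big|\preceq\delta_n .
\]
Apply this to the components of $\id$, $\mu(\cdot;\theta)$ and $\dot\mu(\cdot;\theta)$, and integrate over $\Gamma$. By Lemma \ref{matching}, for each fixed $\theta$,
\begin{equation}
\label{pointwise}
|\Psi_n(\theta)-\Psi(\theta)|+|\dot\Psi_n(\theta)-\dot\Psi(\theta)|\preceq\delta_n .
\end{equation}
By Lemmas \ref{empirical} and \ref{l_psi}, $\sup_z\|\hat\psi_z\|_{2,m}=O_\pp(1)$. The Cauchy-Schwarz inequality then gives $\sup_\Theta|\ddot\Psi_n|=O_\pp(1)$. Hence $\dot\Psi_n\to\dot\Psi$ uniformly on $\Theta$, in probability.

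Assumption \ref{a_ident} and compactness give $|\Psi(\theta)|\geq c|\theta-\theta_0|$. As $\Theta$ is convex, with probability tending to one we have $|\Psi_n(\theta)-\Psi_n(\theta_0)|\geq\frac c2|\theta-\theta_0|$ for all $\theta$. Since $|\Psi_n(\hat\theta_n)|\leq C|\Psi_n(\theta_0)|$, it follows from \eqref{pointwise} that
\begin{equation}
\label{rate}
|\hat\theta_n-\theta_0|\preceq\delta_n,\qquad|\dot\Psi_n(\hat\theta_n)-D|\preceq\delta_n .
\end{equation}
The first bound implies the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_an}]
The quantities $\hat\theta_n$, $\hat\psi_z$, $\hat w_z$ and $\hat H$ depend only on $Z_0,\ldots,Z_{m+1}$. By Lemma \ref{spectral}, the joint law of this block and $(Z_j)_{j\geq2m}$ is within $o(1)$ of the product law in total variation. We may therefore treat the two blocks as independent. Let $\ee'$ denote expectation over the second block, and let $\|\cdot\|_3'$ be the corresponding $L^3$-norm.

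We first compute the bias. Put $\tilde v_z=R_z\phi_z(\cdot;\hat\theta_n)$. By \eqref{what}, $P\hat v_z-\hat w_z=(z-P)(\tilde v_z-\hat v_z)$. The Markov property and \eqref{resid} show that the bracket in the definition of $\hat\chi$ has $\ee'$-mean
\[
\langle\hat\psi_z,P(z-P)(\tilde v_z-\hat v_z)\rangle+\langle g,P\hat v_z\rangle=\langle g,P\tilde v_z\rangle+\langle P^*\rho_z,\tilde v_z-\hat v_z\rangle .
\]
Lemma \ref{l_w} and \eqref{rate} give $\|\tilde v_z-\hat v_z\|_8\preceq h_2^\gamma$. By Lemmas \ref{matching} and \ref{l_psi},
\[
|\ee'\hat\chi-\Psi(\hat\theta_n)|\preceq\delta_nh_2^\gamma=n^{-1/2}\exp(3d\ell^{3/4}-\gamma\ell^{7/8}).
\]
Thus $\ee'\hat\chi=\Psi(\hat\theta_n)+o_\pp(n^{-1/2})$.

Next we treat the fluctuation. By Lemmas \ref{l_psi} and \ref{l_w}, the functions $\hat\psi_z,\hat v_z,\hat w_z$ converge in $L^8$ to $\psi_z,v_z,Pv_z$, uniformly in $z$ and in probability. The term $g(Z_0)v_z(Z_1)$ integrates to zero by Lemma \ref{matching}. H\"older's inequality therefore gives $\|\hat\chi-\chi\|_3'=o_\pp(1)$, and by \eqref{davydov} below,
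\[
(\bar\ee_n-\ee')(\hat\chi-\chi)=o_\pp(n^{-1/2}).
\]
Since $\ee[\chi|Z_0,Z_1]=0$ and $\delta_n^2=n^{-1+o(1)}$, we obtain
\[
\bar\ee_n\hat\chi=\bar\ee_n\chi+D(\hat\theta_n-\theta_0)+o_\pp(n^{-1/2}).
\]
By \eqref{rate}, $|\hat H-H|\preceq\delta_n$, and $HD=I$. Hence $\bar\theta_n-\theta_0=-H\bar\ee_n\chi+o_\pp(n^{-1/2})$.

The variables $\chi(Z_j,Z_{j+1},Z_{j+2})$ are stationary, ergodic, square integrable martingale differences, and $m=o(n)$. This gives the stated expansion, and the limit law follows from \cite{billingsley}. The last claim follows from $\|\hat\chi-\chi\|_3'=o_\pp(1)$ and the ergodic theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_pairs}]
Let $L_0$ be the generator with $K=0$. It acts on spherical harmonics of degree $l\geq1$ as multiplication by $-\Lambda_l$, where $\Lambda_l=l(l+d-2)+1$. Put $A_0=\mathrm{diag}(-d,-2d-1)$, the matrix of $L_0$ on $(e_1,e_2)$.

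\emph{Part (i): the hypotheses.} Let $l=\lceil n^{2/(d+6)}\rceil$, $\Lambda=\Lambda_l$, $\delta=1/\log l$ and $\epsilon=\delta/\Lambda$. The real harmonics of degree $l$ form a space of dimension $N_l\geq cl^{d-2}$. If $\xi$ is uniform on the unit sphere of this space, then
\begin{equation}
\label{subgauss}
\ee e^{t\langle\xi,f\rangle}\leq e^{t^2/(2N_l)}\qquad\text{whenever }\|f\|_2\leq1.
\end{equation}
Evaluation at a point is a functional of norm $\sqrt{N_l}$, and $\sup|\nabla\xi|\leq l\sup|\xi|$. A union bound over a net of $Cl^{d-1}$ points therefore shows that $\sup|\xi|\leq C\sqrt{\log l}$ with probability at least $1/2$. From now on $\xi$ is conditioned on this event.

Let $A=A_0+c_0\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, where $c_0>0$ is fixed and $2c_0\sup|e_1|\sup|e_2|\leq1/8$. Consider
\[
K_\xi=c_0(e_1\otimes e_2+e_2\otimes e_1)+\delta(e_2\otimes\xi+\xi\otimes e_2).
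\]
For large $n$ this defines a member of $\mathcal M$ with $\theta_1=0$. Its generator equals $L_0$ on the orthogonal complement of $e_1,e_2,\xi$. On their span it has the matrix
\[
\mathbf A=\begin{pmatrix}A&\delta u\\\delta u^\top&-\Lambda\end{pmatrix},\qquad u=(0,1)^\top .
\]
Let $Y(t)$ be the upper left $2\times2$ block of $e^{t\mathbf A}$, and put $A'=\log Y(1)$. The competing hypothesis is $K'=\sum_{i,j}(A'-A_0)_{ij}e_i\otimes e_j$. It does not depend on $\xi$, and its first parameter is $\theta_1'=A'_{11}-A_{11}$.

\emph{Separation.} With $U=uu^\top$, variation of constants gives
\[
Y(t)=e^{tA}+\delta^2\int_0^te^{(t-s)A}U\int_0^se^{-\Lambda(s-r)}Y(r)\,dr\,ds .
\]
Replacing $Y(r)$ by $e^{rA}$ causes an error $O(\delta^4\Lambda^{-2})=o(\epsilon^2)$. The inner integral then equals $(\Lambda+A)^{-1}(e^{sA}-e^{-\Lambda s}I)$. Let $\mathcal T(F)=\int_0^1e^{(1-s)A}Fe^{sA}ds$ be the derivative of the exponential map at $A$. We get
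\[
Y(1)=e^A+\delta^2\Lambda^{-1}\mathcal T(U)-\epsilon^2\big(\mathcal T(UA)+e^AU\big)+o(\epsilon^2),
\]
and so
\[
A'=A+\delta^2\Lambda^{-1}U-\epsilon^2F+o(\epsilon^2),\qquad F=UA+\mathcal T^{-1}(e^AU).
\]
In particular, $K'$ defines a member of $\mathcal M$ for large $n$.

Let $a_1\neq a_2$ be the eigenvalues of $A$. In an orthonormal eigenbasis, $\mathcal T$ multiplies the off-diagonal entries by $(e^{a_1}-e^{a_2})/(a_1-a_2)$ and the diagonal ones by $e^{a_i}$. Consequently
\[
F=\tfrac12(AU+UA)+U+(\tau-1)U^{\rm off},\qquad\tau=\tfrac{a_1-a_2}2\coth\tfrac{a_1-a_2}2>1,
\]
where $U^{\rm off}$ is the off-diagonal part of $U$ in that basis. Return to the original basis, and let $\varphi$ be the angle between the two bases. The first row and column of $U$ vanish, so $F_{11}=-2(\tau-1)\sin^2\varphi\cos^2\varphi$. This is nonzero because $A$ is not diagonal. Hence
\begin{equation}
\label{separation}
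|\theta_1'|\geq c\epsilon^2\geq c\,n^{-8/(d+6)}(\log n)^{-2}.
\end{equation}

\emph{Closeness of the laws.} Let $p_\xi$ and $p'$ be the densities of $(X_0,X_1)$ with respect to $\pi\otimes\pi$ under the two hypotheses. By variation of constants, the off-diagonal block of $e^{\mathbf A}$ is $O(\epsilon)$, and its lower right entry is $e^{-\Lambda}+O(\epsilon^2)$. By the choice of $A'$,
\[
p_\xi-p'=\eta\otimes\xi+\xi\otimes\eta+\kappa\,\xi\otimes\xi,\qquad\|\eta\|_2\leq C\epsilon,\quad|\kappa|\leq C\epsilon^2 .
\]
The jump density is at least $3/4$, so $p'\geq1-e^{-3/4}$. Moreover, $p'$ is a multiple of the heat kernel plus a polynomial of bounded degree with bounded coefficients. Hence every derivative of $1/p'$ is bounded uniformly in $n$. Expanding in spherical harmonics, we can write $1/p'=\sum_jc_jf_j\otimes f_j'$ with $|f_j|,|f_j'|\leq1$ and $\sum_j|c_j|\leq C$.

Let $\tilde\xi$ be an independent copy of $\xi$. The symmetric kernel $(p_{\tilde\xi}-p')/p'$ then has trace norm at most $C\epsilon$. Write it as $\sum_js_ju_j\otimes u_j$ with orthonormal $u_j$. Then
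\[
I(\xi,\tilde\xi):=\iint\frac{(p_\xi-p')(p_{\tilde\xi}-p')}{p'}\,d\pi\,d\pi
\]
satisfies $|I|\leq C\epsilon\sum_j|s_j||\langle\xi,u_j\rangle|$. The likelihood ratio of the mixture of the $p_\xi^{\otimes n}$ with respect to $p'^{\otimes n}$ has second moment $\ee(1+I)^n$. By Jensen's inequality and \eqref{subgauss},
\[
\ee(1+I)^n\leq\sup_{\|f\|_2\leq1}\ee\exp(Cn\epsilon^2|\langle\xi,f\rangle|)\leq4\exp(Cn^2\epsilon^4/N_l)\leq C,
\]
because $\epsilon^4/N_l\leq Cl^{-d-6}$. An event of probability $a$ under $p'^{\otimes n}$ thus has probability at most $C\sqrt a$ under the mixture. The two error probabilities of a test cannot both be small, and (i) follows from \eqref{separation}.

\emph{Part (ii).} The bounds in the proofs of Theorems \ref{thm_rate} and \ref{thm_an} depend on the process only through four things: the constants in Assumptions \ref{a_drift}--\ref{a_tail}, the norms of $R_z$ and $R_z^*$ on $\Gamma$, the mixing coefficients, and a lower bound for $|\Psi(\theta)|/|\theta-\theta_0|$. The proofs apply equally to independent triples. We check that these quantities are controlled uniformly over $\mathcal M$.

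Assumptions \ref{a_drift} and \ref{a_tail} are immediate. Let $H_t$ be the heat semigroup and $\mathcal K$ the operator with kernel $1+K$. Then
\[
P_t=e^{-t}H_t+\int_0^te^{-s}H_s\mathcal KP_{t-s}ds .
\]
Since $\|\nabla H_tf\|_\infty\leq Ct^{-1/2}\|f\|_\infty$, the same bound holds for $P_t$ when $t\leq2$. Together with $\|P_sf-f\|_\infty\leq C\sqrt s\|\nabla f\|_\infty+Cs\|f\|_\infty$, it gives Assumption \ref{a_holder}. The formula also shows that $\|P\|_{1\to\infty}\leq C$. The transition density is at least $1-e^{-3/4}$, so mixing is uniformly geometric.

The operator $L$ is self-adjoint, $\|L-L_0\|_{2\to2}\leq1/4$, and $\Lambda_2=2d+1$, $\Lambda_3=3d+4$. Hence Assumption \ref{a_alias} holds and $\|R_z\|_{2\to2}\leq C$ on $\Gamma$. The identity $R_z=z^{-1}+z^{-2}P+z^{-2}PR_zP$ extends this bound to every $L^q$. Finally, $\|(I-Q)e_i\|_2\leq\|(L-L_0)e_i\|_2/(d+2)\leq1/52$. The function $\Psi$ is affine, and the nonzero block of its derivative is $d^{-1/2}(\langle e_i,Qe_j\rangle)_{ij}$, which is therefore uniformly nonsingular.
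\end{proof}

\appendix
\section{}
\label{appendix}

Assumption \ref{a_tail} gives $PV^q\leq\frac12V^q+C_q$, and hence $V\in\LL$. In particular, $\pi(|x|>\ell)=O(n^{-q})$ for every $q$.

\begin{lemma}
\label{spectral}
Under Assumptions \ref{a_holder} and \ref{a_tail} the following hold.
\begin{enumerate}
\item[(i)] For $z\neq0$ outside a set that can accumulate only at zero, $z-P$ and $z-P^*$ are bijections of $\LL$. Their inverses $R_z$ and $R_z^*$ are bounded from $L^q$ to $L^r$ for all $1\leq r<q<\infty$, and are holomorphic in $z$.
\item[(ii)] The spectral projection $Q_b$ of $P$ for $\{|z|>e^{-b\Delta}\}$ has finite rank and commutes with every $P_t$. Its range lies in $\LL$, and there $P_t=e^{tL}$ for a matrix $L$. If $f\in\LL$ and $Q_bf=0$, then $\|P_tf\|_1=O(e^{-b't})$ for all $b'<b$.
\item[(iii)] The $\alpha$-mixing coefficients of $(Z_j)$ decay geometrically, and its $\beta$-mixing coefficients tend to zero.
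\end{enumerate}
\end{lemma}

\begin{proof}
For $1<q<\infty$ let $Y_q=L^q(V^{1-q}\pi)$. These spaces decrease with $q$, the inclusions are dense, and $L^q\subset Y_q\subset L^r$ for $r<q$. For Borel sets $F$ and $F'$, H\"older's inequality gives $|P(f1_F)|^q\leq P(|f|^qV^{1-q})(P(V1_F))^{q-1}$. By invariance of $\pi$,
\[
\|1_{F'}P1_F\|_{Y_q\to Y_q}\leq\sup_{F'}\big(P(V1_F)/V\big)^{1-1/q}.
\]
Assumption \ref{a_tail} gives $PV/V\leq CV^{\varkappa-1}$ and $P(V1_{\{|x|>R\}})\leq Ce^{-R(1/\varkappa-1)}V$. Hence $P$ is bounded on $Y_q$, and it is the norm limit of its restrictions to balls.

By Assumption \ref{a_holder}, averaging over small cubes approximates such a restriction by a finite rank operator in the $L^\infty$ operator norm. The error has $L^1$ operator norm at most $2$. By the Riesz-Thorin theorem the restriction is compact on $L^q$. So $P$ is compact on $Y_q$, and $z-P$ is Fredholm of index zero for $z\neq0$.

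Injectivity passes from a larger space $Y_q$ to a smaller one, and density of the range passes in the other direction. The nonzero spectrum therefore does not depend on $q$, and the resolvents agree. This proves (i) for $R_z$, and the claim for $R_z^*$ follows by duality.

Each $P_t$ preserves $\LL$ and commutes with $P$, hence with $R_z$ and $Q_b$. The range of $Q_b$ in $Y_2$ is finite-dimensional, so it equals $Q_b\LL\subset\LL$. On this range $P$ is invertible, and $t\mapsto P_t=P_{t+\Delta}P^{-1}$ is continuous by Assumption \ref{a_holder}. Thus $P_t=e^{tL}$ there. The spectral radius formula in $Y_2$ completes the proof of (ii).

Since $P_t$ is an $L^2$-contraction, the root space of $P$ for $\{|z|\geq1\}$ is spanned by functions with $P_tu=e^{i\omega t}u$, $\omega\in\rr$. For such a function, $\ee|u(X_t)-e^{i\omega t}u(X_0)|^2=0$. Hence $u^k\in\LL$ is an eigenfunction with eigenvalue $ik\omega$ for every $k$. Finite dimensionality forces $\omega=0$, and then $u$ is constant by ergodicity. It follows that
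\[
\Big\|P^jf-\int fd\pi\Big\|_1\leq Ca^j\sup|f|\qquad\text{for some }a<1,
\]
which bounds the $\alpha$-mixing coefficients. For $x$ in the support of $\pi$, averaging over the ball $B_r(x)$ and using Assumption \ref{a_holder} gives $\|P^j(x,\cdot)-\pi\|_{TV}\leq C_xr^\alpha+Ca^j/\pi(B_r(x))$. So this distance tends to zero, and so does its $\pi$-integral, which is the $\beta$-mixing coefficient.
\end{proof}

Davydov's inequality bounds a covariance by $8\alpha^{1/3}$ times the product of the $L^3$-norms, where $\alpha$ is the mixing coefficient \citep[Theorem 3 on p.\ 9]{doukhan}. Consequently, for any function $U$ of a triple,
\begin{equation}
\label{davydov}
\ee|(\ee_m-\ee)U|^2\leq Cm^{-1}(\ee|U|^3)^{2/3},
\end{equation}
and likewise for $\bar\ee_n$ with $n$ in place of $m$.

In what follows $h$ is $h_1$ or $h_2$, and $B$ is the union of all cells of width $h$. Let $\Pi$ replace a function by its $\pi$-average on each cell and leave it unchanged outside $B$. This is a conditional expectation, so $\Pi^*=\Pi$ and $\|\Pi\|_{q\to q}\leq1$. The next lemma is the key to the paper. Its part (ii) says that a step function can reproduce $Tf$ far more accurately than it reproduces $f$.

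\begin{lemma}
\label{sampling}
Let Assumptions \ref{a_holder} and \ref{a_tail} hold, and let $T$ be $P$ or $P^*$. For all large $n$:
\begin{enumerate}
\item[(i)] $\|(I-\Pi)T\|_{8\to8/7}\leq h^\gamma$;
\item[(ii)] there is a linear operator $J_T=\Pi J_T$ such that $\|J_T-\Pi\|_{q\to q}\leq h^\gamma$ for $q=8,10$ and
\[
\|T(I-J_T)\|_{8\to8/7}\leq n^{-1}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=h^a$, with $a>0$ so small that Assumption \ref{a_holder} yields
\[
\|(I-\Pi)P_{s^2}\|_{\infty\to\infty}\leq C(\ell/s^2)^Ch^\alpha\leq s .
\]
The $L^1$-norm of this operator is at most $2$, so its $L^2$-norm is at most $\sqrt{2s}$. Put $M=s^{-1}\int_0^sP_tdt$. Then $(I-P_{s^2})M$ and $(I-P_{s^2}^*)M^*$ have $L^2$-norm at most $2s$. For a contraction $F$ of $L^2$ and real $f$,
\[
\|f-Ff\|_2^2\leq2\langle f-Ff,f\rangle=2\langle f-F^*f,f\rangle\leq2\|f-F^*f\|_2\|f\|_2 .
\]
Hence $\|(I-P_{s^2})M^*\|_{2\to2}\leq2\sqrt s$. Writing $I-\Pi=(I-\Pi)P_{s^2}+(I-\Pi)(I-P_{s^2})$, we see that $(I-\Pi)M$ and $(I-\Pi)M^*$ have $L^2$-norm at most $4\sqrt s$. The same holds for their adjoints $M^*(I-\Pi)$ and $M(I-\Pi)$. All four operators have $L^\infty$-norm at most $2$, and so their norms on $L^8$ and $L^{10}$ are at most $h^\gamma$.

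Now let $N=\lceil\ell^{1/2}\rceil$ and
\[
S=I-(I-M)^N=M\sum_{j<N}(I-M)^j .
\]
The sum commutes with $M$ and has norm at most $2^N=h^{-o(1)}$ on every $L^q$. Therefore
\begin{equation}
\label{small}
\|(I-\Pi)S\|_{q\to q}+\|S(I-\Pi)\|_{q\to q}\leq h^\gamma,\qquad q=8,10,
\end{equation}
and the same is true for $S^*$.

Next we show that $S$ acts almost as the identity on the range of $P$. We have $(I-S)P=F^N$ with $F=(I-M)P_{\Delta/N}$. Assumption \ref{a_holder}, used this time in the time variable, gives $\|1_BF\|_{\infty\to\infty}\leq C(\ell N)^Cs^\alpha\leq s^{\alpha/2}$. From
\[
F^N=(1_BF)^N+\sum_{j<N}F^j1_{B^c}F(1_BF)^{N-1-j}
\]
we get $\|F^N\|_{\infty\to1}\leq s^{\alpha N/2}+N2^N\pi(B^c)$. This is smaller than any power of $1/n$, because $N\log(1/s)\geq a\ell^{5/4}$. Since $\|F^N\|_{2\to2}\leq2^N$, the Riesz-Thorin theorem gives
\begin{equation}
\label{tiny}
\|(I-S)P\|_{8\to8/7}\leq\|F^N\|_{\infty\to1}^{3/4}\|F^N\|_{2\to2}^{1/4}\leq n^{-2}.
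\end{equation}
The operators $S$ and $P$ commute. By duality, \eqref{tiny} also holds for $S^*$ and $P^*$.

Let $T=P$. Part (i) follows from \eqref{small}, \eqref{tiny} and
\[
(I-\Pi)P=(I-\Pi)SP+(I-\Pi)(I-S)P.
\]
For (ii), put $G=S(I-\Pi)$ and $J_P=\Pi(I-G)^{-1}$. By \eqref{small}, the Neumann series converges on $L^8$ and $L^{10}$, and $\|J_P-\Pi\|_{q\to q}\leq2h^\gamma$. Finally, $P(I-G)-P\Pi=P(I-S)(I-\Pi)$, so that
\[
P(I-J_P)=(I-S)P(I-\Pi)(I-G)^{-1}.
\]
Now apply \eqref{tiny}. For $T=P^*$, replace $S$ by $S^*$.
\end{proof}

Let $A$ be the union of the retained cells, and put $\varepsilon_h=h^{-2d}n^{-1/2}$. Fix a finite subset of $\LL$. Call $U$ \emph{admissible} if it is a linear combination, with bounded coefficients, of a bounded number of terms $f(Z_j)$, where $j\in\{0,1,2\}$ and $f$ lies in the fixed set or in $\mathcal B_h$. Write $u_i=\ee[U|Z_i=\cdot\,]$, the functions $f$ being held fixed.

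\begin{lemma}
\label{empirical}
Let Assumptions \ref{a_holder} and \ref{a_tail} hold. With probability tending to one, the empirical and true probabilities of every retained cell differ by a factor of at most $2$. Moreover, uniformly over $f\in L^8$, $e\in\VV_h$ and admissible $U$,
\begin{gather}
\|1_{A^c}f\|_{8/7}\preceq\varepsilon_h\|f\|_8,\qquad|(\ee_m-\ee)[e(Z_i)U]|\preceq\varepsilon_h\|e\|_8,\label{emp1}\\
[U]_{i,h}\preceq\|u_i\|_{8/7}+\varepsilon_h,\qquad\|\Pi u_i\|_{8/7}\preceq[U]_{i,h}+\varepsilon_h .\label{emp2}
\end{gather}
\end{lemma}

\begin{proof}
There are at most $(C\ell/h)^d=n^{o(1)}$ cells. Let $\pi_a$ and $\hat\pi_a$ be the true and empirical probabilities of the cell $a$. Cells with $\pi_a=0$ can be ignored. By \eqref{davydov} and Markov's inequality,
\[
\sum_a|\hat\pi_a-\pi_a|\,\pi_a^{-1/3}\preceq h^{-d}n^{-1/2}.
\]
With probability tending to one, then, the cells with $\pi_a\geq\frac12n^{-2/3}$ have relative error at most $n^{-1/18+o(1)}$, and the others have $\hat\pi_a\leq\frac12n^{-2/3}+n^{-13/18+o(1)}$ and are not retained. This proves the first claim and shows that $\pi(A^c)\preceq h^{-d}n^{-2/3}$. As $\|1_{A^c}f\|_{8/7}\leq\pi(A^c)^{3/4}\|f\|_8$, the first bound in \eqref{emp1} follows.

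The $L^3$-norm of $1_a(Z_i)1_{a'}(Z_j)$ is at most $(\pi_a\pi_{a'})^{1/6}$. Hence
\[
\sum_{a,a'}(\pi_a\pi_{a'})^{-1/6}\big|(\ee_m-\ee)[1_a(Z_i)1_{a'}(Z_j)]\big|\preceq\varepsilon_h .
\]
A step function $e$ is bounded by $\|e\|_8\pi_a^{-1/6}$ on the cell $a$. This proves the second bound in \eqref{emp1} for the terms with $f\in\mathcal B_h$. The terms with fixed $f$ are handled in the same way, with a single sum.

Finally, $\|1_A\Pi u_i\|_{8/7}$ is the supremum of $|\ee[e(Z_i)U]|$ over $e\in\VV_h$ with $\|e\|_8\leq1$. Together with \eqref{emp1} and the first claim, this gives \eqref{emp2}.
\end{proof}

\begin{lemma}
\label{l_psi}
Under Assumptions \ref{a_holder}--\ref{a_alias}, $\|\hat\psi_z-\psi_z\|_8\preceq h_1^\gamma$ and $\|P^*\rho_z\|_{8/7}\preceq\delta_n$.
\end{lemma}

\begin{proof}
Let $h=h_1$. For $f\in\mathcal B_h$, put $r(f)=(z-P^*)f-g=(z-P^*)(f-\psi_z)$. The variable $U_zf$ is admissible, and by the Markov property
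\[
\ee[U_zf|Z_1]=r(f)(Z_1),\qquad\ee[U_zf|Z_2]=P^*r(f)(Z_2).
\]

We compare $\hat\psi_z$ with $f^\circ=1_AJ_{P^*}\psi_z$. The function $f^\circ$ is bounded in $L^{10}$ by Lemmas \ref{spectral} and \ref{sampling}, so it lies in $\mathcal B_h$ for all $z$ with probability tending to one. We have $z\psi_z=g+P^*\psi_z$, and $g$ is Lipschitz. Lemma \ref{sampling}(i) therefore gives $\|(I-\Pi)\psi_z\|_{8/7}\leq Ch^\gamma$. Lemma \ref{sampling}(ii) and \eqref{emp1} now yield
\[
\|f^\circ-\psi_z\|_{8/7}\preceq h^\gamma,\qquad\|P^*(f^\circ-\psi_z)\|_{8/7}\preceq\varepsilon_h .
\]
By \eqref{emp2}, the criterion in \eqref{psihat}, evaluated at $f^\circ$, is $\preceq h^\gamma+\sqrt nh^{3d}\varepsilon_h\preceq h^\gamma$. The same bound holds at the minimiser. Applying \eqref{emp2} once more, we get
\begin{equation}
\label{projected}
\|\Pi\rho_z\|_{8/7}\preceq h^\gamma,\qquad\|\Pi P^*\rho_z\|_{8/7}\preceq\delta_n .
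\end{equation}

Since $\Pi\hat\psi_z=\hat\psi_z$, we have $(I-\Pi)\rho_z=-(I-\Pi)(P^*\hat\psi_z+g)$. By Lemma \ref{sampling}(i), $\|\rho_z\|_{8/7}\preceq h^\gamma$. Hence $\|\hat\psi_z-\psi_z\|_1=\|R_z^*\rho_z\|_1\preceq h^\gamma$. We also have $\|\hat\psi_z-\psi_z\|_{10}\preceq1$, and interpolation gives the first claim.

For the second claim, let $\|e\|_8\leq1$ and write
\[
\langle P^*\rho_z,e\rangle=\langle\Pi P^*\rho_z,J_Pe\rangle+\langle\rho_z,P(I-J_P)e\rangle .
\]
The first term is $\preceq\delta_n$ by \eqref{projected}. The second is at most $n^{-1}\|\rho_z\|_8\preceq n^{-1}$ by Lemma \ref{sampling}(ii).
\end{proof}

\begin{lemma}
\label{l_w}
Under Assumptions \ref{a_drift}--\ref{a_ident}, $\|\hat w_z-Pv_z\|_8+\|\hat v_z-v_z\|_8\preceq h_2^\gamma$.
\end{lemma}

\begin{proof}
Let $h=h_2$, $w_z=Pv_z$ and $\phi=\phi_z(\cdot;\theta_0)$. By H\"older's inequality and \eqref{rate}, replacing $\hat\theta_n$ by $\theta_0$ changes the criterion in \eqref{what} by $\preceq\delta_n\leq h$, uniformly in $f$. The variable $zf(Z_0)-f(Z_1)-\phi(Z_1)$ is admissible, and its conditional mean given $Z_0$ is
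\[
r(f)=(z-P)f-P\phi=(z-P)(f-w_z).
\]
The function $1_A\Pi w_z$ lies in $\mathcal B_h$ with probability tending to one. By Lemma \ref{sampling}(i) and \eqref{emp1}, its distance from $w_z$ in $L^{8/7}$ is $\preceq h^\gamma$. Using \eqref{emp2} twice, as in the previous proof, we get $\|\Pi r(\hat w_z)\|_{8/7}\preceq h^\gamma$.

Furthermore, $(I-\Pi)r(\hat w_z)=-(I-\Pi)P(\hat w_z+\phi)$ obeys the same bound by Lemma \ref{sampling}(i). Applying $R_z$ gives $\|\hat w_z-w_z\|_1\preceq h^\gamma$. Interpolation with $L^{10}$ gives the bound in $L^8$. The bound for $\hat v_z$ follows from $zv_z=\phi+w_z$ and \eqref{rate}.
\end{proof}

\end{document}
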